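# Asymptotic Normality of Bagged Posteriors: A Sharp Condition on the Prior and the Bootstrap Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging posteriors over bootstrap datasets ("BayesBag") protects Bayesian uncertainty statements against misspecification. The method rests on a Bernstein–von Mises theorem of Huggins and Miller, which assumes that the bagged posterior already concentrates at the parametric rate. They conjectured that this follows from the same property of the standard posterior, and that the theorem extends to other bootstrap weights. We address both conjectures with one criterion. Let $\alpha_0$ be the summability exponent of the prior masses of unit cubes, and let $\bar k$ be the largest weight that carries a positive share of the total weight. The bagged posterior is asymptotically normal in total variation, in every regular model, if and only if $\alpha_0\bar k\le1$. For the ordinary bootstrap this means $\alpha_0=0$, which holds for priors with all moments and fails for every Student $t$ prior. In a correctly specified sinusoidal regression with a Cauchy prior, the standard posterior is asymptotically normal, yet the bagged posterior can escape to infinity. We locate the exact threshold in that model.

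## 1 Introduction

A posterior computed from a wrong model can be far too confident, even with a large sample. BayesBag addresses this by resampling $M$ of the $N$ observations, computing the posterior, and averaging over resamples (Waddell et al., 2002; Douady et al., 2003; Bühlmann, 2014). If observation $X_n$ is drawn $K_n$ times, the *bagged posterior* is

$$
\Pi_N^*=\mathbb E\{\Pi(\cdot\mid X,K)\mid X_{1:N}\},\qquad 
\Pi(d\theta\mid X,K)\propto\prod_{n=1}^N p_\theta(X_n)^{K_n}\,\Pi_0(d\theta), \tag{1}
$$

where $\Pi_0$ is the prior.

Huggins and Miller (2019, 2024) proved that $\Pi_N^*$ converges weakly, after rescaling, to a normal law whose covariance adds a sandwich term to the usual one. Their condition (v) requires that $\Pi_N^*$ concentrate at rate $M^{-1/2}$. This is a hypothesis about the object under study, and the 2024 paper conjectures that, under reasonable regularity, it follows from concentration of the standard posterior. The 2019 paper also conjectures that independent weights with mean and variance one can replace the multinomial counts.

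We prove the theorem in total variation, under second moments, for general exchangeable weights, and without condition (v). In its place we use a testing condition, an integrable envelope, and one inequality between the prior and the weights. We then show that this inequality cannot be relaxed for any prior or any weighting scheme.

**Overview.** Section 2 introduces the weights and the tail exponent of the prior, and explains informally why they interact. Section 3 contains the theory. It begins with a frequency model in which the threshold can be computed (Theorem 1), and continues with the general Bernstein–von Mises theorem (Theorem 2) and its converse (Theorem 3). Section 4 discusses earlier work and limitations. Proofs are in Appendix A.

## 2 Methodology and motivation

### 2.1 Bootstrap weights

We allow any scheme with the following property.

**(W)** The weights $K_{1:N}$ are nonnegative, exchangeable and independent of the data. There are constants $M=M(N)\to\infty$ with $M/N\to c\in[0,\infty)$, and a probability measure $\nu$ on $[0,\infty)$ with finite mean, such that

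$$
\frac1M\sum_{n=1}^NK_n\,g(K_n)\to\int g\,d\nu\quad\text{in probability}
$$

for every continuous $g$ of at most linear growth.

Two features of the scheme will matter:

$$
\tau^2:=\int t\,\nu(dt)-c,\qquad \bar k:=\sup\operatorname{supp}\nu\in[0,\infty].
$$

| Scheme | $\nu$ | $\tau^2$ | $\bar k$ |
|---|---|---|---|
| $M$ draws with replacement (multinomial) | $1+\mathrm{Poisson}(c)$ | $1$ | $1$ if $c=0$; $\infty$ if $c>0$ |
| i.i.d. weights with mean and variance one ($M=N$) | $t\,\mathbb P(K_1\in dt)$ | $1$ | $\operatorname{ess\,sup}K_1$ |
| $M$ draws without replacement | $\delta_1$ | $1-c$ | $1$ |

For the first row, the sum in (W) averages $g$ over the multiplicities of the $M$ draws. The multiplicities of two draws have bounded moments and converge to independent $1+\mathrm{Poisson}(c)$ variables, so the average converges in $L^2$. The second row is the law of large numbers. The third row with $M=N$ is the standard posterior.

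### 2.2 Why the tail of the prior matters

For a prior on $\mathbb R^D$, define

$$
\alpha_0:=\inf\Big\{\beta>0:\ \sum_{z\in\mathbb Z^D}\Pi_0\big(z+[0,1)^D\big)^\beta<\infty\Big\}\in[0,1].
$$

By Hölder's inequality, a finite moment of order $s$ gives $\alpha_0\le D/(D+s)$. Thus $\alpha_0=0$ for Gaussian and Laplace priors. A Student $t$ prior with $d$ degrees of freedom has $\alpha_0=D/(D+d)$.

The following heuristic suggests the threshold. About $e^{\alpha_0s}$ cubes have prior mass at least $e^{-s}$. If these cubes fit the data independently, the luckiest can gain a likelihood factor of about $e^{\alpha_0s}$ on a prescribed set of observations. If those observations have weight $k$, the gain becomes $e^{\alpha_0ks}$. This overcomes the prior penalty $e^{-s}$ when $\alpha_0k>1$, which never happens for the standard posterior.

## 3 Theory of the bagged posterior

### 3.1 Background

Let $X_1,X_2,\ldots$ be i.i.d. from $P$, with empirical measure $\mathbb P_N$, and write $Pf=\int f\,dP$. The densities $p_\theta(x)$ are jointly measurable and indexed by an open set $\Theta\subset\mathbb R^D$. They need not include the density of $P$. Let $\theta_\circ$ be the Kullback–Leibler optimal parameter, with $p_{\theta_\circ}>0$ almost surely, and put

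$$
\ell_\theta=\log p_\theta,\qquad f_\theta=\ell_\theta-\ell_{\theta_\circ},\qquad r_\theta=e^{f_\theta}.
$$

We assume that the posteriors in (1) are almost surely proper. The local conditions are as follows.

- **(L1)** $\theta\mapsto\ell_\theta(X_1)$ is differentiable at $\theta_\circ$ in probability, with gradient $\dot\ell$.
- **(L2)** There are a ball $U$ around $\theta_\circ$ and a function $m$ with $Pm^2<\infty$ such that, for almost every $x$, the map $\theta\mapsto\ell_\theta(x)$ is $m(x)$-Lipschitz on $U$.
- **(L3)** $-Pf_\theta=\frac12(\theta-\theta_\circ)^\top J(\theta-\theta_\circ)+o(\|\theta-\theta_\circ\|^2)$, with $J$ symmetric and positive definite.
- **(L4)** On $U$, the prior has a density $\pi_0$ that is continuous and positive at $\theta_\circ$.

Set $I=\operatorname{Cov}\{\dot\ell(X_1)\}$ and $\Delta_N=N^{1/2}J^{-1}(\mathbb P_N-P)\dot\ell$.

Huggins and Miller (2019) take multinomial weights with $c>0$ and assume (L1)–(L3) with $Pm^3<\infty$. The 2024 version needs a moment of order $2+\delta$. Condition (L4) enters through their use of Kleijn and van der Vaart (2012). They also assume:

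**(v)** For almost every data sequence, $\Pi_N^*(\|\theta-\theta_\circ\|>C_NM^{-1/2})\to0$ for all $C_N\to\infty$.

Their conclusion is that the law of $N^{1/2}(\theta-\theta_\circ)-\Delta_N$ under $\Pi_N^*$ converges weakly, almost surely, to $\mathcal N\{0,(J^{-1}+J^{-1}IJ^{-1})/c\}$. However, the almost sure form of (v) can hold only in a degenerate case.

**Proposition 1.** *Assume (L1)–(L4), with multinomial weights and $c>0$. If (v) holds, then $I=0$.*

We therefore read their hypothesis and conclusion as holding in probability. Theorem 2(c) gives an almost sure statement whose hypotheses can be met. Throughout, we measure the error of the normal approximation by

$$
\mathrm{err}_N:=\Big\|\Pi_N^*-\mathcal N\big(\theta_\circ+N^{-1/2}\Delta_N,\ \Sigma/M\big)\Big\|_{\mathrm{TV}},\qquad \Sigma:=J^{-1}+\tau^2J^{-1}IJ^{-1}.
$$

### 3.2 An exact threshold in a frequency model

We start with a concrete case. Fix $a>0$ and consider the model

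$$
Z\sim\mathrm{Unif}(0,1),\qquad Y\mid Z\sim\mathcal N\{a\sin(2\pi\theta Z),1\},\qquad\theta\in\mathbb R .
$$

The data come from the model with $\theta_\circ=0$. The prior is Student $t$ with $d$ degrees of freedom, so $\alpha_0=1/(1+d)$. The weights are multinomial with $c>0$. Define

$$
\zeta(u,y)=ay\sin(2\pi u)-\tfrac12a^2\sin^2(2\pi u),\qquad 
\Lambda(\beta)=\mathbb E\log\int_0^1e^{\beta K\zeta(u,Y)}\,du,
$$

where $K\sim\mathrm{Poisson}(c)$ and $Y\sim\mathcal N(0,1)$ are independent.

**Theorem 1.** *In this model the standard posterior satisfies the Bernstein–von Mises theorem in total variation. For the bagged posterior:*

*(a) if $\Lambda(\alpha_0)<0$, then $\mathrm{err}_N\to0$ in probability;*

*(b) if $\Lambda(\alpha_0)>0$, then $\Pi_N^*(A)\to0$ in probability for every bounded set $A$.*

*Moreover, as $a\to0$,*

$$
\Lambda(\alpha_0)=\frac{a^2c\,(c-d)}{4(1+d)^2}+O(a^3).
$$

The proof is in Section A.5. For a Cauchy prior, small $a$ and $M=2N$, case (b) applies. This is the bootstrap size that calibrates the limiting covariance in a correct model. The model is identifiable and real analytic, its log-likelihood is globally Lipschitz, and it admits uniformly consistent tests. None of these properties is therefore enough to deduce (v) from concentration of the standard posterior.

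### 3.3 Bernstein–von Mises theorem

We use two global conditions, in the style of Wald (1949) and Schwartz (1965). Let $\Theta_\varepsilon=\{\theta\in\Theta:\|\theta-\theta_\circ\|\ge\varepsilon\}$.

- **(G1)** $\theta\mapsto p_\theta(x)$ is continuous for almost every $x$, and $F:=\sup_\theta f_\theta$ satisfies $PF<\infty$.
- **(G2)** For every $\varepsilon>0$ there are $\kappa>0$ and tests $\phi_n$ such that $P^n\phi_n\to0$ and, for all large $n$,
$$
\sup_{\theta\in\Theta_\varepsilon}P^n\Big\{(1-\phi_n)\prod_{i=1}^nr_\theta(X_i)\Big\}\le e^{-\kappa n}.
$$

The envelope in (G1) is integrable when the densities are bounded and $P|\ell_{\theta_\circ}|<\infty$. In a correct model, (G2) follows from the existence of uniformly consistent tests, by a majority vote over blocks and Hoeffding's inequality. In any model, it holds if $\sup_{\Theta_\varepsilon}\mathbb P_Nf_\theta\le-\kappa$ with probability tending to one.

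Next we adapt $\alpha_0$ to the model. Call $\beta\in(0,1]$ *admissible* if, for each $\eta>0$, there is a countable measurable partition $(A_j)$ of $\Theta$ with

$$
\sup_jP\min\Big\{1,\sup_{\theta,\theta'\in A_j}|r_\theta-r_{\theta'}|\Big\}\le\eta,\qquad \sum_j\Pi_0(A_j)^\beta<\infty. \tag{2}
$$

Let $\alpha$ be the infimum of the admissible values. Three facts follow from the definition.

1. Under (G1), $\beta=1$ is admissible, and so is every $\beta\in(\alpha,1]$. Indeed, by dominated convergence each point has a ball satisfying the first bound in (2), and countably many such balls cover $\Theta$.
2. If finite partitions suffice, then $\alpha=0$ for every prior. This covers location families with a continuous density that vanishes at infinity.
3. If $\theta\mapsto p_\theta(x)$ is uniformly continuous for almost every $x$, then $\alpha\le\alpha_0$. Indeed, the cubes of side $1/i$ satisfy the first bound for large $i$, and subdividing unit cubes multiplies the sum by at most $i^D$.

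**Theorem 2.** *Assume (W) and (L1)–(L4).*

*(a) $\mathrm{err}_N\to0$ in probability if and only if $\Pi_N^*(\Theta_\varepsilon)\to0$ in probability for every $\varepsilon>0$.*

*(b) If (G1) and (G2) hold and*
$$
\alpha\,\bar k\le1\qquad(\text{with }0\cdot\infty=0),
$$
*then $\mathrm{err}_N\to0$ in probability.*

*(c) In the setting of (b), let the weights be multinomial with $c>0$. Suppose that, for almost every $x$, the Hessian $\ddot\ell_\theta(x)$ exists and is $m(x)$-Lipschitz on $U$, and $\|\ddot\ell_{\theta_\circ}(x)\|\le m(x)$. Then $\mathrm{err}_N\to0$ almost surely.*

The proof is in Sections A.1–A.3. Part (a) contains the theorem of Huggins and Miller, read in probability. It gives total variation in place of weak convergence, needs only second moments, allows $M=o(N)$, and replaces (v) by consistency, which is necessary. It also proves their conjecture on independent weights when these are identically distributed.

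The main step is part (b), which assumes nothing about the bagged posterior. In particular, it yields (v), in probability, as a conclusion.

### 3.4 Sharpness

Fix a prior on $\Theta=\mathbb R^D$ and a point $\theta_\circ$ satisfying (L4). Call a model and data distribution *regular* if (L1)–(L3), (G1) and (G2) hold and $\theta\mapsto p_\theta(x)$ is uniformly continuous for almost every $x$.

**Theorem 3.** *Let the weights satisfy (W), with $M(N+1)/M(N)\to1$. Then $\mathrm{err}_N\to0$ in probability for every regular model if and only if*
$$
\alpha_0\,\bar k\le1 .
$$
*If $\alpha_0\bar k>1$, there is a correctly specified regular model with these properties:*

- *$f_\theta(x)$ and each of its $\theta$-derivatives are bounded uniformly in $(\theta,x)$;*
- *the standard posterior satisfies the Bernstein–von Mises theorem;*
- *along a deterministic subsequence, $\Pi_N^*(A)\to0$ in probability for every bounded $A$.*

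The proof is in Section A.4. The condition on $M$ is automatic when $c>0$. For the schemes of Section 2.1, the guarantee over all regular models holds as follows.

- For multinomial weights with $M=o(N)$, and for sampling without replacement, it holds for every prior.
- For multinomial weights with $c>0$, it holds exactly when $\alpha_0=0$.
- For i.i.d. weights, it holds exactly when $\alpha_0K_1\le1$ almost surely.

### 3.5 Extensions

**Choosing the weights.** Suppose $c>0$ and $\alpha_0>0$. The limiting covariance on the $N^{1/2}$ scale is $\Sigma/c$. It dominates the sandwich covariance for all $I$ and $J$ exactly when $\tau^2\ge c$. In that case $\bar k\ge\int t\,d\nu\ge2c$, so the condition $\alpha_0\bar k\le1$ forces

$$
\Sigma/c\ \succeq\ 2\alpha_0J^{-1}+J^{-1}IJ^{-1}.
$$

Equality is attained by giving weight $1/\alpha_0$ to a random half of the data and weight zero to the rest. For a univariate Cauchy prior, this scheme has the same limit as the ordinary bootstrap with $M=N$, and it is valid in every regular model.

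**Scale parameters.** An unknown scale makes $F$ infinite. The blocking device of Kiefer and Wolfowitz (1956) carries over to bagging.

**Proposition 2.** *Let $A\subset\Theta$ be measurable. Suppose that, for some $k$, the function $G=\sup_{\theta\in A}\sum_{i=1}^kf_\theta(X_i)$ is measurable, with $P^kG_+<\infty$ and $P^kG<0$. Then Theorem 2(b) remains true if (G1), (G2) and $\alpha$ refer only to $\Theta\setminus A$.*

For example, take the normal location–scale model, where $P$ has a bounded density and finite variance. With $k=2$, monotone convergence shows that $A$ can be the complement of a large compact set. Hence the theorem holds there for every prior satisfying (L4).

## 4 Discussion

### 4.1 Bagged and weighted posteriors

The closest results are those of Huggins and Miller (2019, 2024), and the form of the limiting covariance is theirs. Han and Yang (2019) obtain normal approximations for weighted mean-field posteriors in correct models, using sub-exponential weights, three derivatives and an entropy bound. Marusic et al. (2025) prove a total variation theorem for a single weighted posterior. Wang et al. (2026) study bagging of martingale posteriors.

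Fan et al. (2025, Theorem 3.1) state a weak limit for bagged variational posteriors under a testing condition, and they remark that no general construction of tests for bootstrapped samples is known. Lemma A.1 avoids such a construction by using convexity in the weights. When $D=1$ and there are no latent variables, an unrestricted mean-field family contains the exact posterior. Theorem 1 thus shows that a testing condition must be supplemented by an assumption on the prior or the model.

### 4.2 Sources of the methods

The proof of Theorem 2(a) combines standard tools for local likelihood expansions and exchangeable bootstraps (Præstgaard and Wellner, 1993), with the two-copies argument of Hoeffding (1952). Summability of powers of prior masses, and the sequential factorization of the marginal likelihood, are familiar from consistency theory for standard posteriors (Walker, 2004; Zhang, 2006).

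Inconsistency caused by densities that track the data appears in Barron et al. (1999). Oscillating parametric families are studied by Walker et al. (2005) and Bariletto et al. (2025). The calculation behind Theorem 1 follows the pattern of the random energy model (Derrida, 1981). The contributions here are the weighted consistency bound, the matching converse, and the resulting criterion $\alpha_0\bar k\le1$.

### 4.3 Limitations

The dimension is fixed and the observations are independent. The criterion is necessary over the class of regular models, but a particular model may behave well without it, as Theorem 1(a) shows. We do not claim that the envelope condition is necessary, and we do not treat the boundary case $\Lambda(\alpha_0)=0$.

## References

- Bariletto, N., Flores, B. and Walker, S. G. (2025). Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360.
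- Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27.
- Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9.
- Bühlmann, P. (2014). Discussion of Big Bayes Stories and BayesBag. *Statist. Sci.* 29.
- Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- Douady, C. J. et al. (2003). Comparison of Bayesian and maximum likelihood bootstrap measures of phylogenetic reliability. *Mol. Biol. Evol.* 20.
- Fan, S., Ohn, I., Dunson, D. and Lin, L. (2025). Variational bagging: a robust approach for Bayesian uncertainty quantification. arXiv:2511.20594.
- Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.
- Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.
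- Huggins, J. H. and Miller, J. W. (2019). Robust inference and model criticism using bagged posteriors. arXiv:1912.07104.
- Huggins, J. H. and Miller, J. W. (2024). Reproducible parameter inference using bagged posteriors. *Electron. J. Stat.* 18. arXiv:2311.02019.
- Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.
- Kleijn, B. J. K. and van der Vaart, A. W. (2012). The Bernstein–von Mises theorem under misspecification. *Electron. J. Stat.* 6.
- Marusic, J., Avella Medina, M. and Rush, C. (2025). A theoretical framework for M-posteriors: frequentist guarantees and robustness properties. arXiv:2510.01358.
- McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*.
- Præstgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.* 21.
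- Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Waddell, P. J., Kishino, H. and Ota, R. (2002). Very fast algorithms for evaluating the stability of ML and Bayesian phylogenetic trees from sequence data. *Genome Informatics* 13.
- Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20.
- Walker, S. G. (2004). New approaches to Bayesian consistency. *Ann. Statist.* 32.
- Walker, S. G., Lijoi, A. and Prünster, I. (2005). Data tracking and the understanding of Bayesian consistency. *Biometrika* 92.
- Wang, H., Fong, E. and Frazier, D. T. (2026). Bagged martingale posteriors: calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622.
- Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.

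## Appendix A: Proofs

Write $S=\sum_nK_n$, $S_2=\sum_nK_n^2$ and $L(\theta)=\sum_nK_nf_\theta(X_n)$, with $0\cdot(-\infty)=0$. Unless stated otherwise, limits of random variables are in joint probability over the data and the weights. "With high probability" means with probability tending to one.

Apply (W) to $g(t)=1$, $t$ and $(t-b)_+$. Using $t^2\le4b^2+2t(t-b)_+$ and letting $b\to\infty$, we get

$$
S/M\to1,\qquad S_2/M\to\tau^2+c,\qquad \max_nK_n^2/M\to0. \tag{3}
$$

Since probabilities are bounded, $\Pi_N^*(A)\to0$ if and only if $\Pi(A\mid X,K)\to0$.

Let $\mathbb G(\theta)=L(\theta)-S\,Pf_\theta$. If $f_\theta$ is $m$-Lipschitz on the ball of radius $\rho$ around $\theta_\circ$, then

$$
\mathbb E\Big\{\sup_{\|\theta-\theta_\circ\|\le\rho}|\mathbb G(\theta)|\ \Big|\ K\Big\}\le C_D\,\rho\,(S_2\,Pm^2)^{1/2}. \tag{4}
$$

To see this, symmetrize conditionally on $K$. The resulting Rademacher process vanishes at $\theta_\circ$ and is sub-Gaussian for the metric $\|\theta-\theta'\|\{\sum_nK_n^2m(X_n)^2\}^{1/2}$. Dudley's entropy bound and Jensen's inequality give (4); see van der Vaart and Wellner (1996, Sections 2.2–2.3).

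### A.1 Proof of Theorem 2(a)

Necessity is immediate, since the approximating normal law concentrates at $\theta_\circ$. We prove sufficiency.

**Step 1: one weighted posterior.** Put $\theta_h=\theta_\circ+hM^{-1/2}$. By (L1), (L2) and dominated convergence, $M^{1/2}f_{\theta_h}\to h^\top\dot\ell$ in $L^2(P)$. Together with (L3), this gives $P\dot\ell=0$. Let

$$
W=M^{-1/2}\sum_nK_n\dot\ell(X_n),
$$

which is $O_P(1)$. Given $K$, the variable $\mathbb G(\theta_h)-h^\top W$ is centered, with variance at most $(S_2/M)\,P(M^{1/2}f_{\theta_h}-h^\top\dot\ell)^2\to0$. Hence, for each fixed $h$,

$$
L(\theta_h)-h^\top W+\tfrac12h^\top Jh\to0. \tag{5}
$$

Let $\lambda$ be the least eigenvalue of $J$. Choose $\delta>0$ so that the closed $\delta$-ball around $\theta_\circ$ lies in $U$, and so that on this ball $\pi_0$ is bounded and $Pf_\theta\le-\lambda\|\theta-\theta_\circ\|^2/4$. Summing (4) over dyadic shells shows that

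$$
\Xi:=\sup_{\|h\|<\delta\sqrt M}\frac{|\mathbb G(\theta_h)|}{(1+\|h\|)^{3/2}}=O_P(1).
$$

Define

$$
q(h)=1\{\|h\|<\delta\sqrt M\}\,e^{L(\theta_h)}\frac{\pi_0(\theta_h)}{\pi_0(\theta_\circ)},\qquad 
\tilde q(h)=e^{h^\top W-h^\top Jh/2}.
$$

On the event $\{S\ge M/2,\ \Xi\le B,\ \|W\|\le B\}$, both functions are at most a constant times $\exp\{-\lambda\|h\|^2/8+B(1+\|h\|)^{3/2}\}$. For large $B$ and $N$, this event has probability arbitrarily close to one. By (5), Fubini's theorem and dominated convergence, $\int|q-\tilde q|\to0$.

Since $\int\tilde q\ge(2\pi)^{D/2}(\det J)^{-1/2}$, two conclusions follow. First, for a constant $C>0$,

$$
\int e^L\,d\Pi_0\ge CM^{-D/2}\quad\text{with high probability}. \tag{6}
$$

Second, if $\Pi_N^*(\Theta_\delta)\to0$, then

$$
\big\|\Pi(\cdot\mid X,K)-\mathcal N(\theta_\circ+M^{-1/2}J^{-1}W,\ J^{-1}/M)\big\|_{\mathrm{TV}}\to0. \tag{7}
$$

**Step 2: a conditional central limit theorem.** Put $\omega_n=(K_n-S/N)/\sqrt M$ and $W^*=\sum_n\omega_n\dot\ell(X_n)$. Then

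$$
J^{-1}W=J^{-1}W^*+(S/M)(M/N)^{1/2}\Delta_N. \tag{8}
$$

We have $\sum_n\omega_n=0$, and (3) gives $\sum_n\omega_n^2\to\tau^2$ and $\max_n|\omega_n|\to0$.

Let $K'$ be an independent copy of $K$, and define $\omega_n'$ and $W^{*\prime}$ from it using the same data. Condition on $K'$ and on the unordered values of $K$. By exchangeability, $\sum_n\omega_n\omega_n'$ then has mean zero and variance $\sum_n\omega_n^2\sum_n\omega_n'^2/(N-1)$. Thus $\sum_n\omega_n\omega_n'\to0$.

Given $(K,K')$, the pair $(W^*,W^{*\prime})$ is a sum of independent centered vectors. Lindeberg's condition holds because the coefficients are uniformly small, their squares have a bounded sum, and $P\|\dot\ell\|^2<\infty$. The pair therefore converges in law to two independent copies of $\xi\sim\mathcal N(0,\tau^2I)$.

The two components are conditionally i.i.d. given the data. For bounded continuous $g$, the first two moments of $\mathbb E\{g(W^*)\mid X_{1:N}\}$ thus converge to $\mathbb Eg(\xi)$ and its square. Hence

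$$
\mathbb E\{g(W^*)\mid X_{1:N}\}\to\mathbb Eg(\xi). \tag{9}
$$

**Step 3: averaging.** Since $(S/M-1)(M/N)^{1/2}\Delta_N\to0$, we may replace $S/M$ by one in (8) without affecting (7). The distance in (7) is bounded, so it also tends to zero in mean.

Now use the coordinate $h=\sqrt M(\theta-\theta_\circ-N^{-1/2}\Delta_N)$, and let $\varphi_V$ be the $\mathcal N(0,V)$ density. By convexity of total variation, $\Pi_N^*$ is within $o_P(1)$ of the law with density

$$
\bar\varphi_N(h)=\mathbb E\{\varphi_{J^{-1}}(h-J^{-1}W^*)\mid X_{1:N}\}.
$$

By (9), $\bar\varphi_N(h)\to\varphi_\Sigma(h)$ for each $h$. Dominated convergence gives $\mathbb E\int(\varphi_\Sigma-\bar\varphi_N)_+\to0$, which proves the claim. ∎

### A.2 Proof of Theorem 2(b)

By (6) and part (a), the following lemma suffices.

**Lemma A.1.** *Assume (W), (G1), (G2) and $\alpha\bar k\le1$. Fix $\varepsilon>0$, and let $\kappa$ be as in (G2). Then*

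$$
\mathbb P\Big(\int_{\Theta_\varepsilon}e^L\,d\Pi_0>e^{-\kappa M/8}\ \Big|\ X_{1:N}\Big)\to0
$$

*in probability. If $c>0$, the convergence is almost sure.*

*Proof.* We may assume $\Pi_0(\Theta_\varepsilon)>0$.

**Step 1: constants.** Since $P^k\phi_k\to0$ and $k^{-1}\sum_{i\le k}F(X_i)\to PF$ in $L^1$, we can fix $k$ such that the bound in (G2) holds at $n=k$ and

$$
P^k\Big[\phi_k\sum_{i\le k}\{F(X_i)+1\}\Big]+\kappa k\,P^k\phi_k+2\le\kappa k/2. \tag{10}
$$

Fix an integer $T\ge1$. For $\beta\in(0,1]$, put $E_\beta=\sum_n(K_n-1/\beta)_+$. By (W),

$$
E_\beta/M\to e(\beta):=\int\{1-1/(\beta t)\}_+\,\nu(dt).
$$

Because $\alpha\bar k\le1$, we have $e(\beta)\to0$ as $\beta\downarrow\alpha$ if $\alpha<1$, and $e(1)=0$ if $\alpha=1$. So there is an admissible $\beta$ with

$$
(T+1+\kappa/2)\,e(\beta)<\kappa/16. \tag{11}
$$

Choose $\eta\in(0,1]$ with $k(2e^T)^k\eta\le e^{-\kappa k}$, and take a partition as in (2). Keep only the cells that meet $\Theta_\varepsilon$, and pick $\theta_j\in A_j\cap\Theta_\varepsilon$. Define

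$$
u_j=\min\Big(e^T,\sup_{\theta\in A_j}r_\theta\Big)+\eta,\qquad v_j=\min(e^T,r_{\theta_j}).
$$

Since $F\ge0$, we have $\eta\le u_j\le\min(2e^T,e^{F+1})$. Also $v_j\le u_j$, and (2) gives $P(u_j-v_j)\le2e^T\eta$. Telescoping the product and using (G2),

$$
P^k\Big\{(1-\phi_k)\prod_{i\le k}u_j(X_i)\Big\}\le e^{-\kappa k}+k(2e^T)^k\eta\le2e^{-\kappa k}. \tag{12}
$$

**Step 2: unit weights.** For a probability vector $\mu=(\mu_j)$, let

$$
\mathcal Z_n(\mu)=\sum_j\mu_j\prod_{i\le n}u_j(X_i),\qquad \psi(n)=\sup_\mu\mathbb E\log\mathcal Z_n(\mu).
$$

We have the two bounds

$$
\log\mathcal Z_k\le\sum_{i\le k}\{F(X_i)+1\},\qquad \log\mathcal Z_k\le-\kappa k+e^{\kappa k}\mathcal Z_k .
$$

Multiply the first by $\phi_k$ and the second by $1-\phi_k$, add them, and take expectations. By (10) and (12), $\psi(k)\le-\kappa k/2$.

The ratio $\mathcal Z_{n+n'}(\mu)/\mathcal Z_n(\mu)$ is a mixture of the same form in $X_{n+1},\ldots,X_{n+n'}$. Its probability vector depends only on $X_{1:n}$. Thus $\psi(n+n')\le\psi(n)+\psi(n')$. Since also $\psi(n)\le n(T+1)$,

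$$
\psi(n)\le-\kappa n/2+C_1\quad\text{for all }n\ge0,\qquad C_1=k(T+1+\kappa/2). \tag{13}
$$

**Step 3: weights between zero and one.** Put $C_2=\sum_j\Pi_0(A_j)^\beta$ and $\mu_j=\Pi_0(A_j)^\beta/C_2$. The function

$$
\Phi(t)=\log\sum_j\mu_j\prod_{n=1}^Nu_j(X_n)^{t_n},\qquad t\in[0,1]^N,
$$

is convex by Hölder's inequality. Take $t_n=\min(1,\beta K_n)$, so that $\sum_nt_n=\beta(S-E_\beta)$. Given $K$, let $B_n\sim\mathrm{Bernoulli}(t_n)$ be independent of one another and of the data. Jensen's inequality and (13) give

$$
\mathbb E\{\Phi(t)\mid K\}\le\mathbb E\{\Phi(B)\mid K\}\le\mathbb E\Big\{\psi\Big(\sum_nB_n\Big)\,\Big|\,K\Big\}\le-\kappa\beta(S-E_\beta)/2+C_1 .
$$

Changing $X_n$ changes $\Phi(t)$ by at most $b_n=K_n\log(2e^T/\eta)$. By the bounded differences inequality (McDiarmid, 1989), $\Phi(t)$ exceeds its conditional mean by $x$ with conditional probability at most $\exp(-2x^2/\sum_nb_n^2)$.

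Let $\Omega_N$ be the event, depending only on $K$, that

$$
S\ge0.9M,\qquad S_2\le(\tau^2+c+1)M,\qquad (T+1+\kappa/2)E_\beta\le\kappa M/16 .
$$

By (3) and (11), $\mathbb P(\Omega_N)\to1$. For some $\gamma>0$, the probability that $\Omega_N$ occurs and the bound

$$
\Phi(t)/\beta\le-\kappa(S-E_\beta)/2+\kappa M/16+C_1/\beta \tag{14}
$$

fails is at most $e^{-\gamma M}$.

**Step 4: general weights.** On $A_j$ we have $r_\theta\le u_je^{(F-T)_+}$. We also have $(\sum_jx_j)^\beta\le\sum_jx_j^\beta$ for nonnegative $x_j$, and

$$
u_j^{\beta K_n}\le u_j^{t_n}e^{(T+1)(\beta K_n-1)_+}.
$$

Combining these,

$$
\log\int_{\Theta_\varepsilon}e^L\,d\Pi_0\le\sum_nK_n\{F(X_n)-T\}_++(T+1)E_\beta+\frac{\Phi(t)+\log C_2}{\beta}. \tag{15}
$$

Exchangeability gives $\mathbb E(K_n\mid S)=S/N$. By Markov's inequality, the first sum in (15) is at most $\kappa S/8$, except with probability at most $8\,\mathbb P_N(F-T)_+/\kappa$ given the data. When this bound, $\Omega_N$ and (14) all hold, the right side of (15) is at most

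$$
-3\kappa S/8+\kappa M/8+O(1)\le-\kappa M/8
$$

for large $N$.

The conditional probability in the lemma is therefore at most

$$
8\,\mathbb P_N(F-T)_+/\kappa+\mathbb P(\Omega_N^c)+R_N,\qquad R_N\ge0,\quad\mathbb ER_N\le e^{-\gamma M}.
$$

Let $N\to\infty$ and then $T\to\infty$, noting that $\kappa$ does not depend on $T$. This gives convergence in probability. If $c>0$, then $\sum_N\mathbb ER_N<\infty$, so $R_N\to0$ almost surely. The strong law then gives almost sure convergence. ∎

### A.3 Proof of Theorem 2(c)

Taylor's theorem and (L3) give $J=-P\ddot\ell_{\theta_\circ}$. Take $\delta$ as in Section A.1, and also $\delta\le\lambda/\{8(Pm+1)\}$. Almost every data sequence has the following properties.

- $\mathbb P_Nm\to Pm$ and $\mathbb P_Nm^2\to Pm^2$.
- $\mathbb P_N\ddot\ell_{\theta_\circ}+J=O(N^{-1/3})$ and $\Delta_N=o(\log N)$, by the law of the iterated logarithm.
- The conditional law of $W^*$ tends to $\mathcal N(0,I)$. This is the almost sure bootstrap central limit theorem for means with finite variance (Bickel and Freedman, 1981).
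- The conclusion of Lemma A.1 holds with $\varepsilon=\delta$.

Fix such a sequence. By Chebyshev's inequality and (8), with conditional probability tending to one,

$$
\frac1M\sum_nK_nm(X_n)\le Pm+1,\qquad \frac1M\sum_nK_n\ddot\ell_{\theta_\circ}(X_n)+J=O(N^{-1/3}),\qquad\|W\|\le\log N .
$$

On this event, for $\|h\|<\delta\sqrt M$,

$$
\big|L(\theta_h)-h^\top W+\tfrac12h^\top Jh\big|\le O(N^{-1/3})\|h\|^2+(Pm+1)\|h\|^3M^{-1/2}.
$$

Hence $q/\tilde q\to1$ uniformly on $\|h\|\le\log^2N$. Outside this ball, both $q$ and $\tilde q$ are at most a constant times $e^{-\lambda\|h\|^2/4}$. It follows that $\int|q-\tilde q|=o(\int\tilde q)$.

Together with Lemma A.1, this gives (7) in conditional probability. Since $S=M$, Step 3 of Section A.1 applies to the fixed sequence, with (9) supplied by the bootstrap central limit theorem. ∎

### A.4 Proof of Theorem 3

Regular models have $\alpha\le\alpha_0$, so sufficiency follows from Theorem 2(b). Now suppose $\alpha_0\bar k>1$. Choose $b\in(0,\bar k)$ and exponents with

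$$
1/b<\beta_1<\beta_2<\beta_3<\alpha_0 .
$$

Since $\nu((b,\infty))>0$, condition (W) gives a constant $\rho>0$ such that, with high probability, at least $\rho M$ weights exceed $b$.

**Step 1: cubes.** Split the unit cubes according to the residue of $z$ modulo 3 in each coordinate. In one of these classes, the $\beta_3$-th powers of the prior masses have an infinite sum. Delete from this class the finitely many cubes within sup-distance one of $\theta_\circ$, and list the rest as $C_1,C_2,\ldots$. Then

$$
\#\{j:\Pi_0(C_j)\ge e^{-s}\}\ge e^{\beta_2s} \tag{16}
$$

for infinitely many integers $s$. Otherwise, grouping the cubes by mass would give $\sum_j\Pi_0(C_j)^{\beta_3}<\infty$.

Let the functions $\chi_j$ be translates of one smooth $[0,1]$-valued function, with $\chi_j=1$ on $C_j$ and support within sup-distance $1/2$ of $C_j$. Their supports are disjoint and avoid a neighborhood of $\theta_\circ$.

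**Step 2: the model.** Choose $Q>1$ so large that

$$
\gamma:=\beta_1b-1-\frac{(D+1)\beta_1}{\rho Q}>0,
$$

and put $q_0=e^{-Q}$. An observation is $X=(Y,\xi_1,\xi_2,\ldots)$. Under $P$, the vector $Y$ is uniform on $\{-1,1\}^D$, and the $\xi_j$ are i.i.d. $\mathrm{Bernoulli}(q_0)$, independent of $Y$. Let $w(1)=1/(2q_0)$ and $w(0)=1/\{2(1-q_0)\}$. Define densities with respect to $P$ by

$$
p_\theta(X)=\prod_{i=1}^D\Big\{1+\tfrac12Y^{(i)}\tanh(\theta_i-\theta_{\circ i})\Big\}\cdot\Big[1+\sum_j\chi_j(\theta)\{w(\xi_j)-1\}\Big].
$$

These integrate to one, and $p_{\theta_\circ}=1$. They are bounded above and away from zero, with bounded $\theta$-derivatives of each order. Conditions (L1)–(L3) hold, with $J$ equal to one quarter of the identity, and so does (G1).

Under $p_\theta$, the mean of $Y^{(i)}$ is $\frac12\tanh(\theta_i-\theta_{\circ i})$. Tests based on the sample mean of $Y$ therefore give (G2). So the model is regular. Theorem 2(b) with $K_n\equiv1$ shows that its standard posterior satisfies the Bernstein–von Mises theorem.

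**Step 3: escape.** Let $s\to\infty$ along the integers satisfying (16). Put $n=\lfloor\beta_1s/Q\rfloor$, and let $N$ be the first index with $\rho M(N)\ge n$. Since $M(N+1)/M(N)\to1$, we have $M\sim\beta_1s/(\rho Q)$.

With high probability there are $n$ observations of weight greater than $b$. Select the first $n$ of them; this choice depends only on $K$. Given $K$, the events that $\xi_j=1$ in all selected observations are independent across $j$. Each has probability $q_0^n\ge e^{-\beta_1s}$. By (16), one of them occurs for a cube of mass at least $e^{-s}$, except with probability at most $\exp\{-e^{(\beta_2-\beta_1)s}\}$.

On that cube, $f_\theta\ge Q\xi_j-(D+1)$, so $L\ge bnQ-(D+1)S$. Consequently

$$
\log\int e^L\,d\Pi_0\ge-s+bnQ-(D+1)S=\{\gamma+o_P(1)\}s .
$$

For bounded $A$, inequality (4) and $Pf_\theta\le0$ give $\sup_AL\le O_P(\sqrt M)=o_P(s)$. Hence $\Pi(A\mid X,K)\to0$. ∎

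### A.5 Proof of Theorem 1

Here $f_\theta=\zeta(\theta Z,Y)$, and $Y$ is independent of $Z$ under $P$. The function $\zeta(\cdot,y)$ has period one and Lipschitz constant $m(y)=2\pi a(|y|+a)$. Also $F\le a|Y|$ and

$$
Pf_\theta=-\frac{a^2}{4}\Big\{1-\frac{\sin4\pi\theta}{4\pi\theta}\Big\}.
$$

Thus (L1)–(L4) and (G1) hold, with $I=J=4\pi^2a^2/3$. The mean of $Y^2$ under $p_\theta$ is $1-2Pf_\theta$, which is bounded away from one on $\Theta_\varepsilon$. Fourth moments are uniformly bounded, so uniformly consistent tests exist and (G2) holds. Theorem 2(b) with $K_n\equiv1$ gives the claim about the standard posterior.

We use the following law of large numbers. Suppose that, given $K$, the variables $T_n$ are independent, the law of $T_n$ is a fixed function of $K_n$, and $\mathbb E(T_n^2\mid K)\le CK_n^2$. Then $N^{-1}\sum_nT_n$ converges to the mean of $T_1$ computed with $K_1\sim\mathrm{Poisson}(c)$. Indeed, the conditional variance is $O(S_2/N^2)$, and (W) handles the conditional mean.

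**Part (a).** By continuity, there is $\beta\in(\alpha_0,1)$ with $\Lambda(\beta)<0$. Partition $\{|\theta|>B\}$ into intervals $A_j$ of length $\delta$, and pick $\theta_j\in A_j$. Then $\sum_j\Pi_0(A_j)^\beta<\infty$, and

$$
\Big(\int_{|\theta|>B}e^L\,d\Pi_0\Big)^\beta\le e^{\delta\sum_nK_nm(Y_n)}\sum_j\Pi_0(A_j)^\beta e^{\beta L(\theta_j)}.
$$

The variable $\theta_jZ\bmod1$ has density at most $1+1/B$. Given $(K,Y_{1:N})$, the mean of the last sum is therefore at most a constant times

$$
(1+1/B)^N\prod_n\int_0^1e^{\beta K_n\zeta(u,Y_n)}\,du .
$$

By Markov's inequality and the law of large numbers,

$$
\frac\beta N\log\int_{|\theta|>B}e^L\,d\Pi_0\le\Lambda(\beta)+1/B+\delta c\,Pm+o_P(1).
$$

The constant on the right is negative for large $B$ and small $\delta$. On $\varepsilon\le|\theta|\le B$, inequality (4) shows that $L/M$ is bounded above by a negative constant with high probability. Now (6) and Theorem 2(a) apply.

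**Part (b).** Given $(K,Y_{1:N})$, draw independent $V_n\in[0,1)$ with densities $q_n(u)\propto e^{\alpha_0K_n\zeta(u,Y_n)}$. For some constant $\Gamma$, the law of large numbers gives

$$
\frac1N\sum_nK_n\zeta(V_n,Y_n)\to\Gamma,\qquad \frac1N\sum_n\log q_n(V_n)\to H:=\alpha_0\Gamma-\Lambda(\alpha_0).
$$

Here $H\ge0$, because it is an expected Kullback–Leibler divergence.

Fix $\gamma>0$. With high probability over $(K,Y_{1:N})$, the following two bounds hold together with conditional probability at least $1/2$:

$$
\sum_nK_n\zeta(V_n,Y_n)\ge N(\Gamma-\gamma),\qquad \prod_nq_n(V_n)\le e^{N(H+\gamma)}.
$$

In that case the set

$$
\Big\{u\in[0,1)^N:\ \sum_nK_n\zeta(u_n,Y_n)\ge N(\Gamma-\gamma)\Big\}
$$

has Lebesgue measure at least $\frac12e^{-N(H+\gamma)}$. Let $\mathcal G$ be the union of the half-open grid cubes of side $1/N$ that meet this set, and let $p$ be its measure. The set $\mathcal G$ is independent of $Z_{1:N}$.

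Put $R=e^{N(H+2\gamma)}$. For a prime $j\in[R,2R]$, let $E_j$ be the event that $(jZ_n\bmod1)_{n\le N}\in\mathcal G$. Its conditional probability is $p$.

Let $j'$ be a different prime in this range. Given $jZ\bmod1$, the variable $j'Z\bmod1$ is uniform on a shifted grid of spacing $1/j$, because $j'$ is invertible modulo $j$. It therefore falls in a given interval of length $1/N$ with probability at most $1/N+1/R$. Summing over pairs of grid cubes gives

$$
\mathbb P(E_j\cap E_{j'}\mid K,Y_{1:N})\le p^2(1+N/R)^N .
$$

By Chebyshev's prime number estimate, the number $n_R$ of primes in $[R,2R]$ is at least a constant times $R/\log R$. So $n_Rp\to\infty$. By the second moment method, the conditional probability that no $E_j$ occurs is at most

$$
\frac1{n_Rp}+(1+N/R)^N-1\to0 .
$$

If $E_j$ occurs, then throughout $[j,j+1/N]$,

$$
L\ge N(\Gamma-\gamma)-\frac2N\sum_nK_nm(Y_n)=N(\Gamma-\gamma)-O_P(1).
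$$

This interval has prior mass at least a constant times $N^{-1}R^{-1/\alpha_0}$. Hence

$$
\frac1N\log\int e^L\,d\Pi_0\ge\frac{\Lambda(\alpha_0)-2\gamma}{\alpha_0}-\gamma-o_P(1).
$$

The constant on the right is positive for small $\gamma$. For bounded $A$, inequality (4) gives $\sup_AL\le O_P(\sqrt N)$. Thus $\Pi(A\mid X,K)\to0$.

**The expansion.** For $t\ge0$ and $a\le1$, Taylor's theorem in $a$ gives

$$
\log\int_0^1e^{t\zeta(u,y)}\,du=\frac{a^2}4(t^2y^2-t)+O\big(a^3\{1+t(1+|y|)\}^3\big).
$$

The remainder is uniform because the third derivative is a sum of joint cumulants, of order at most three, of variables bounded by $t(1+|y|)$. Substitute $t=\alpha_0K$ and use $\mathbb EK=c$, $\mathbb EK^2=c+c^2$ and $\mathbb EY^2=1$. ∎

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Condition (v) implies consistency, so $\mathrm{err}_N\to0$ in probability by Theorem 2(a). The convergence is almost sure along some deterministic subsequence.

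Condition (v) also says that the laws of $\sqrt M(\theta-\theta_\circ)$ under $\Pi_N^*$ are almost surely tight. Hence $\Delta_N$ is almost surely bounded along the subsequence.

The limit superior of $\|\Delta_N\|$ along the subsequence is a tail variable, so it is almost surely constant. If $I\ne0$, the central limit theorem and Fatou's lemma show that it exceeds any given number with positive probability. It is then infinite, which is a contradiction. ∎

*Proof of Proposition 2.* The proof of Lemma A.1 uses neither that $\Theta$ is open nor that the prior has total mass exactly one. It therefore applies to $\Theta\setminus A$. By (6), it remains to show that $\sup_AL/M$ is bounded above by a negative constant with high probability.

By (3), $\max_nK_n\le S/k$ with high probability. The vector $kK/S$ then lies in $\{t\in[0,1]^N:\sum_nt_n=k\}$, which is the convex hull of the indicator vectors of $k$-element sets $B$. Thus $K=\sum_Bw_B1_B$, where the $w_B\ge0$ depend only on $K$ and sum to $S/k$. Consequently

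$$
\sup_AL\le\sum_Bw_BG(X_B).
$$

Let $G_T$ be $G$ clipped to $[-T,T]$, so that $G\le G_T+(G-T)_+$. There is $\gamma>0$ with $P^kG_T\le-2\gamma$ for all large $T$. Given $K$, the variance of $\sum_Bw_BG_T(X_B)$ is at most

$$
T^2\sum_{B\cap B'\ne\emptyset}w_Bw_{B'}\le T^2S_2=O_P(M).
$$

By Markov's inequality, $\sum_Bw_B\{G(X_B)-T\}_+\le\gamma S/(2k)$, except with probability at most $2P^k(G-T)_+/\gamma$. Letting $N\to\infty$ and then $T\to\infty$ shows that $\sup_AL\le-\gamma S/k$ with high probability. ∎
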